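\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Rosenthal type inequalities under $k$-wise independence]{On Rosenthal type inequalities for $k$-wise independent random variables with arbitrary marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $k\ge2$ and $p\ge2$, we determine the largest $p$-th moment of a sum of $N$ $k$-wise independent random variables with arbitrary prescribed centered marginals in $L_p$, up to constants depending only on $p$ and $k$. For $p>k$ the formula depends on the parity of $k$. We deduce that the largest ratio between the $L_p$ norm of such a sum and that of the corresponding independent sum has order $\max\{1,N^{1/2-\lfloor k/2\rfloor/p},N^{1-k/p}\}$. Pass and Spektor found that pairwise and $3$-wise independent Rademacher variables have the same maximal moments. We show that, for $p>2$ and up to scaling, no other nondegenerate centered law in $L_p$ has this property asymptotically as $N\to\infty$.

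\medskip
\noindent 2020 Classification: 60E15, 60G50, 49Q22
\end{abstract}

\maketitle

\section{Introduction}

Rosenthal's inequality extends Khintchine's inequality from random signs to general summands. Let $p\ge2$, and let $\bar X_1,\dots,\bar X_N$ be independent centered random variables in $L_p$, with laws $\mu_1,\dots,\mu_N$. The inequality states that
\begin{equation}\label{ros}
\EE\Big|\sum_{i=1}^N\bar X_i\Big|^p\asymp R+\sigma^p,\qquad R=\sum_{i=1}^N\EE|\bar X_i|^p,\quad \sigma^2=\sum_{i=1}^N\EE \bar X_i^2
\end{equation}
(see \cite{Ro}, and \cite{La} for a refinement). Throughout, the constants in $\asymp$, $\lesssim$ and $\gtrsim$ depend only on $p$ and on the order of independence $k\ge2$. We also write
$$d=\lfloor k/2\rfloor .$$

\begin{definition}
A vector $(X_1,\dots,X_N)$ is a \emph{$k$-wise independent coupling} of $\mu=(\mu_1,\dots,\mu_N)$ if $law(X_i)=\mu_i$ for each $i$ and every family of at most $k$ coordinates is independent. We set
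$$M(\mu,p,k)=\sup\EE\Big|\sum_{i=1}^NX_i\Big|^p,$$
where the supremum is over all such couplings.
\end{definition}

Pass and Spektor \cite{PS1} proved that $M(\mu,p,2)=N^{p-1}$ for Rademacher marginals and even $N$. They pointed out that this linear program resembles multi-marginal optimal transport; problems of this kind were later studied in \cite{GKZ}. They also noticed that their optimizer is $3$-wise independent, so that the third degree of independence has no effect on the maximum. This suggests two questions:
\begin{enumerate}
\item[1.] What is an odd degree of independence worth when the marginals are not Rademacher?
\item[2.] More generally, which expression in the marginals replaces the right hand side of \eqref{ros} for $M(\mu,p,k)$?
\end{enumerate}

Two facts are immediate. Multiplying $2d$-wise independent signs by one independent sign makes them $(2d+1)$-wise independent, so no odd degree has any effect on weighted Rademacher sums. Also, if $p\le k$ is an even integer, the $p$-th moment is the same for all couplings. The usual estimates under limited independence rest on the second fact; see \cite{SSS}, and \cite{Sk} for a sharp form for bounded summands.

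For moments of order greater than $2d$, the closest results we know concern two-valued variables. Pass and Spektor \cite{PS2} bounded the Khintchine constant by a multiple of $N^{1/2-k/(2p)}$ for even $k\le p$. It follows from work of Benjamini, Gurel-Gurevich and Peled \cite{BGP} and of Peled, Yadin and Yehudayoff \cite{PYY} that, for $n\ge k$ events of probability $\alpha\le1/2$ which are $k$-wise independent, the largest probability that all of them occur has order
\begin{equation}\label{allones}
\alpha^k(1+n\alpha)^{-d}.
\end{equation}
See \cite{BEKK} for exact values, and \cite{RN} for pairwise independent events of unequal probabilities. For moments of pairwise independent continuous variables, see also \cite{Mo}.

In this paper we answer the second question for all $p\ge2$, $k\ge2$ and all centered marginals in $L_p$ (Theorem \ref{main}). A general marginal contains events of many different probabilities, and the main task is to find how these scales interact. When $p>k$, they can be made to reinforce one another for even $k$, while for odd $k$ their contributions to the $p$-th moment merely add. For a fixed common marginal, $p>k$ and large $N$, the formula gives
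\begin{equation}\label{largeN}
M(\mu,p,k)\asymp N^{p-\lfloor k/2\rfloor}\;\EE\min\big(|\bar X_1|,\dots,|\bar X_{\lceil k/2\rceil}|\big)^p .
\end{equation}
This answers the first question: each even degree of independence removes a factor $N$, and each odd degree adds one variable to the minimum. We also find the order of the best constant in Rosenthal's inequality under $k$-wise independence (Corollary \ref{const}). Finally, we show that the coincidence of $k=2$ and $k=3$ characterizes the Rademacher law up to scaling (Theorem \ref{exact}).

\section{Estimates on $M(\mu,p,k)$}

Let
$$Q_i(u)=\min\{y\ge0:\PP(|X_i|>y)\le u\},\qquad T(\lambda)=\sum_{i=1}^N\PP(|X_i|>\lambda).$$
For each \emph{level} $j\ge1$, put $x_{ij}=Q_i(2^{-j})$. Rank the indices $i$ by decreasing $x_{ij}$, breaking ties arbitrarily. Let $x_j(n)$ be the value of rank $n$, with $x_j(n)=0$ for $n>N$. Define
$$W_j=\sum_{n\le2^j}x_j(n),\qquad v_{ij}=2^{-j}\min\{x_{ij},x_j(2^j)\},$$
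$$L_j(\lambda)=2^j\,\#\{i:v_{ij}>\lambda\},\qquad L(\lambda)=\sum_{j\ge1}L_j(\lambda).$$
Note that $L_j=0$ if $2^j>N$. Since the $2^j$ largest values of $v_{ij}$ at level $j$ are equal,
\begin{equation}\label{gap}
L_j(\lambda)>0\quad\Longrightarrow\quad L_j(\lambda)\ge4^j .
\end{equation}
The following two quantities correspond to the ranges $n\alpha\le1$ and $n\alpha\ge1$ in \eqref{allones}:
$$A=\sum_{j\ge1}2^{-jk}W_j^p,\qquad
B=\begin{cases}\displaystyle\int_0^\infty\lambda^{p-1}L(\lambda)^{p-d}\,d\lambda,&k\text{ even},\\[3mm]
\displaystyle\sum_{j\ge1}2^{-j}\int_0^\infty\lambda^{p-1}L_j(\lambda)^{p-d}\,d\lambda,&k\text{ odd}.\end{cases}$$

\begin{theorem}\label{main}
Let $k\ge2$ and $p\ge2$, and let $\mu_1,\dots,\mu_N$ be centered laws with finite $p$-th moments. Write $M=M(\mu,p,k)$.
\begin{enumerate}
\item[(i)] If $p\le2d$, then $M\asymp R+\sigma^p$.
\item[(ii)] If $k$ is odd and $k-1<p\le k$, then $M\asymp R+\int_0^\infty\lambda^{p-1}T(\lambda)^{p-d}\,d\lambda$.
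\item[(iii)] If $p>k$, then $M\asymp R+A+B$.
\end{enumerate}
\end{theorem}

Part (i) is a routine extension of the even integer case, included for completeness. The proof uses three lemmas. The first two give the lower bounds.

A \emph{bit of level $j$} is a $\{0,1\}$-valued variable with mean $\alpha_j=2^{-j-2}$. For a finite nonempty family of bits with given levels, let $\pi$ be the largest probability, over all $k$-wise independent joint laws, that all the bits equal $1$. Part (b) of the next lemma is the lower bound in \eqref{allones}, due to \cite{BGP,PYY}. We also need part (a), which allows unequal means. Its proof combines duality with hypercontractivity, a method used for $k$-wise independent laws in \cite{AH,OZ}.

\begin{lemma}\label{bits}
\emph{(a)} Suppose that there are $n_j$ bits of level $j$, that $\sum_j2^jn_j\le t$, and that $4^j\le t$ whenever $n_j>0$. Then $\pi\gtrsim t^{-k/2}$.

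\emph{(b)} For $n$ bits of the same level $j$, we have $\pi\gtrsim2^{-j(k-2d)}\big(2^j\max\{n,2^j\}\big)^{-d}$.
\end{lemma}

\begin{proof}
Adding bits cannot increase $\pi$. We may therefore replace each nonzero $n_j$ by $\max\{n_j,k/\alpha_j\}$. In (a) we then have $\sum_jn_j/\alpha_j\lesssim t$.

By linear programming duality, $\pi=\EE f$ for some polynomial $f$ of degree at most $k$ which is nonnegative on the cube and satisfies $f(1,\dots,1)\ge1$. In this proof, expectations and norms refer to independent bits. After averaging over permutations within each level, $f$ is a polynomial of total degree at most $k$ in the variables $z_j$, where $z_j$ is the number of ones at level $j$, normalized to have mean $0$ and variance $1$.

Consider the normalized binomial laws with $\alpha\le1/8$ and $n\alpha\ge k$. Their moments of each order are uniformly bounded. Each weak limit of such laws is a normalized binomial, Poisson or normal law with more than $k$ points in its support. By compactness,
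\begin{equation}\label{norms}
\|\varphi(z_j)\|_1\asymp\|\varphi(z_j)\|_4\asymp\max_s|c_s|\qquad\text{for }\varphi(z)=\sum_{s=0}^kc_sz^s .
\end{equation}

(a) Choose $\kappa=\kappa(k)\ge1$ with $\|\varphi\|_4\le\kappa\|\varphi\|_2$ for all these $\varphi$, and let $\rho=1/(2\kappa)$. If $\EE\varphi=0$ and $c\in\R$, then
$$\EE(c+\rho\varphi)^4\le c^4+8c^2\rho^2\EE\varphi^2+3\rho^4\EE\varphi^4\le(c^2+\EE\varphi^2)^2 .$$
Thus $\varphi\mapsto\EE\varphi+\rho(\varphi-\EE\varphi)$ is a contraction from $L_2$ to $L_4$ on the polynomials of degree at most $k$ in $z_j$. By Minkowski's inequality, so is the tensor product of these maps, as in \cite{Bo}. This product multiplies a Hoeffding component involving $s$ variables by $\rho^s$, and the components of $f$ involve at most $k$ variables. Hence $\|f\|_4\le\rho^{-k}\|f\|_2$. H\"older's inequality now gives $\|f\|_2\le\rho^{-2k}\|f\|_1=\rho^{-2k}\pi$.

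Expand $f$ in the orthonormal products of at most $k$ normalized bits. By the Cauchy--Schwarz inequality,
$$1\le f(1,\dots,1)\le\Big(1+\sum_jn_j/\alpha_j\Big)^{k/2}\|f\|_2\lesssim t^{k/2}\pi .$$

(b) For even $k$ this follows from (a). Let $k$ be odd, put $\alpha=\alpha_j$, and write $f=\sum_sc_sz^s$. By \eqref{norms}, $|c_s|\lesssim\pi$. The extreme values of $z$ are $-z_-$ and $z_+$, where
$$z_-=\sqrt{n\alpha/(1-\alpha)}\ge1,\qquad z_+=z_-(1-\alpha)/\alpha .$$
Since $f\ge0$ at $-z_-$ and $k$ is odd, $c_k\lesssim\pi/z_-$. Evaluating at $z_+$ gives
$$1\lesssim(1+z_+/z_-)z_+^{2d}\,\pi\le\alpha^{-1}(n/\alpha)^d\pi .$$
As $n$ was replaced by $\max\{n,k/\alpha\}$, this is the claim.
\end{proof}

A \emph{block} is a set $G$ of pairs $(i,j)$, with $1\le i\le N$ and $j\ge1$, whose first coordinates are distinct. Let $\pi(G)$ be the value of $\pi$ for the family having one bit of level $j$ for each $(i,j)\in G$. Empty blocks will be ignored. The next lemma shows that the contributions of different blocks add up, even when they use the same variables $X_i$.

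\begin{lemma}\label{glue}
If $p\ge2$ and the blocks $G_a$ are pairwise disjoint, then
$$M\gtrsim\sum_a\pi(G_a)\Big(\sum_{(i,j)\in G_a}x_{ij}\Big)^p .$$
\end{lemma}

\begin{proof}
We may assume that there are finitely many blocks. Take a bit $\xi_{ij}$ of level $j$ for every pair $(i,j)$, and variables $\theta_i$ uniform on $(0,1)$. On each block use a law attaining $\pi(G_a)$. Let the blocks, the remaining bits and the $\theta_i$ be mutually independent. Call $(\theta_i,\xi_{i1},\xi_{i2},\dots)$ the $i$-th row. A block meets each row at most once, so all the entries of any $k$ or fewer rows are independent.

Let $J_i$ be the largest $j$ with $\xi_{ij}=1$, or $0$ if there is none; it is finite almost surely. Put $\beta_j=\PP(J_i\ge j)$, so that $\beta_0=1$ and $\beta_j\le2^{-j-1}$ for $j\ge1$. The variables
$$U_i=\beta_{J_i+1}+\theta_i(\beta_{J_i}-\beta_{J_i+1})$$
are uniform on $(0,1)$ and $k$-wise independent. Let $F_i^{-1}$ be the increasing quantile function of $\mu_i$, and set
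$$g_i(u)=F_i^{-1}(1-u)-F_i^{-1}(u),\qquad H=\sum_ig_i(U_i).$$
Each $g_i$ is nonincreasing and has mean zero. Since $H$ is the difference of the sums of two couplings, $\EE|H|^p\le2^pM$.

We claim that $c_{ij}:=\EE(g_i(U_i)\mid\xi_{ij}=1)\ge x_{ij}/2$. Setting $\xi_{ij}$ equal to $1$ replaces $U_i$ by a number which is at most $\min\{U_i,\beta_j\}$. Therefore $c_{ij}\ge g_i(\beta_j)\ge0$. With $m_i=F_i^{-1}(1/2)$, we also get
$$c_{ij}\ge\EE g_i(U_i)_+=\EE|X_i-m_i|\ge|m_i| .$$
The interval $[F_i^{-1}(\beta_j),F_i^{-1}(1-\beta_j)]$ contains $m_i$, has length $g_i(\beta_j)$, and has $\mu_i$-measure at least $1-2^{-j}$. Hence $x_{ij}\le|m_i|+g_i(\beta_j)\le2c_{ij}$, as claimed.

Let $\mathcal F_a$ be generated by the bits of $G_a$. With probability $\pi(G_a)$ all these bits are $1$, and then $\EE(H\mid\mathcal F_a)=\sum_{G_a}c_{ij}$. The $\mathcal F_a$ are independent, so the map $\Phi\mapsto(\EE(\Phi\mid\mathcal F_a)-\EE\Phi)_a$ has norm at most $1$ from $L_2$ to $\ell_2(L_2)$. It has norm at most $2$ from $L_\infty$ to $\ell_\infty(L_\infty)$. By the Riesz--Thorin theorem,
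$$\sum_a\EE|\EE(H\mid\mathcal F_a)|^p\le2^p\,\EE|H|^p\le4^pM,$$
and the lemma follows.
\end{proof}

For the upper bounds we need to sum over scales without a logarithmic loss. We use the following version of a standard argument from real interpolation.

\begin{lemma}\label{sum}
Let $r\in\{1,2\}$, and let $e_0,\dots,e_r>0$ have sum $p$. Let $Z_a\ge0$ be random variables indexed by finitely many points $a=(a_1,\dots,a_r)\in\Z^r$. Suppose that, for all indices $a^0,\dots,a^r$,
$$\EE\prod_{s=0}^rZ_{a^s}^{e_s}\le C\,2^{-(a^1_1+\dots+a^r_r)} .$$
Then, for all $w_a\ge0$ and with $C'$ depending only on the $e_s$,
$$\EE\Big(\sum_aw_aZ_a\Big)^p\le CC'\sum_a2^{-(a_1+\dots+a_r)}w_a^p .$$
\end{lemma}

\begin{proof}
Put $q=\lceil p\rceil$, $\delta=e_0/(pq)$ and $u_a=2^{-(a_1+\dots+a_r)}$. Fix indices $b^1,\dots,b^q$. For $1\le s\le r$, form a probability vector $\gamma^s$ on $\{1,\dots,q\}$ from the uniform one by moving mass $\delta$ from an $h$ minimizing $b^h_s$ to an $h$ maximizing it. Define $\gamma^0$ by $\sum_{s=0}^re_s\gamma^s_h=p/q$ for all $h$. By the choice of $\delta$, it is also a probability vector.

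Apply the hypothesis to each tuple $(b^{h_0},\dots,b^{h_r})$, and combine these bounds by H\"older's inequality with weights $\gamma^0_{h_0}\cdots\gamma^r_{h_r}$. This gives
$$\EE\prod_{h=1}^qZ_{b^h}^{p/q}\le C\,2^{-\sum_{s=1}^r\sum_h\gamma^s_hb^h_s}\le C\,2^{-\delta\Delta}\prod_{h=1}^qu_{b^h}^{1/q},$$
where $\Delta$ is the $\ell_\infty$ diameter of $\{b^1,\dots,b^q\}$. Since $p/q\le1$, the arithmetic-geometric mean inequality yields
$$\EE\Big(\sum_aw_aZ_a\Big)^p\le\EE\Big(\sum_a(w_aZ_a)^{p/q}\Big)^q\le\frac Cq\sum_{h=1}^q\ \sum_{b^1,\dots,b^q}2^{-\delta\Delta}\,u_{b^h}w_{b^h}^p .$$
For fixed $b^h$, the sum of $2^{-\delta\Delta}$ over the other indices is bounded in terms of $\delta$, $q$ and $r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}: lower bounds]
The independent coupling gives $M\gtrsim R+\sigma^p$, so we may assume $p>2d$. If $\Lambda\ge0$ is bounded, nonincreasing and eventually zero on $(0,\infty)$, then
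\begin{equation}\label{dyadic}
\int_0^\infty\lambda^{p-1}\Lambda(\lambda)^{p-d}\,d\lambda\asymp\sum_{l\in\Z}2^{lp}\Lambda(2^l)^{p-d}\lesssim\sum_{l:\,\Lambda(2^l)>0}\frac{2^{lp}\big(\Lambda(2^l)-\Lambda(2^{l+1})\big)^p}{\Lambda(2^l)^d}.
\end{equation}
Indeed, a term of the middle sum with $\Lambda(2^l)<2\Lambda(2^{l+1})$ is at most $2^{-d}$ times the next term, so such terms make up at most half of that sum. In the other terms, $\Lambda(2^l)-\Lambda(2^{l+1})\ge\Lambda(2^l)/2$.

\emph{The term $A$.} For each $j$, take the block of pairs $(i,j)$ of rank at most $2^j$. Lemma \ref{bits}(b) gives $\pi\gtrsim2^{-jk}$, and Lemma \ref{glue} gives $M\gtrsim A$.

\emph{The term $B$, $k$ odd.} For each $j$ and $l$, take the block of pairs $(i,j)$ with $2^l<v_{ij}\le2^{l+1}$. Since $x_{ij}\ge2^jv_{ij}$, the sum of the $x_{ij}$ over this block is at least $2^l(L_j(2^l)-L_j(2^{l+1}))$. By \eqref{gap} and Lemma \ref{bits}(b), $\pi\gtrsim2^{-j}L_j(2^l)^{-d}$. Lemma \ref{glue} and \eqref{dyadic} give $M\gtrsim B$.

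\emph{The term $B$, $k$ even.} For each $l$, take the pairs of all levels with $2^l<v_{ij}\le2^{l+1}$. For each $i$, keep only the pair with the largest $j$. This produces a block and retains at least half of the sum of the numbers $2^j$. The sum of the $x_{ij}$ over the block is therefore at least $2^{l-1}(L(2^l)-L(2^{l+1}))$. By \eqref{gap}, Lemma \ref{bits}(a) applies with $t=L(2^l)$ and gives $\pi\gtrsim L(2^l)^{-d}$. Lemma \ref{glue} and \eqref{dyadic} again give $M\gtrsim B$.

\emph{The integral in \textup{(ii)}.} Define a norm on $\R^N$ by $\|a\|_*=\max\|\sum_ia_i\eps_i\|_p$, the maximum being over $k$-wise independent Rademacher vectors $\eps$. Apply Lemma \ref{glue} to the laws of the $a_i\eps_i$, with the blocks $\{(i,1):2^l<|a_i|\le2^{l+1}\}$. By Lemma \ref{bits}(b) and \eqref{dyadic},
$$\|a\|_*^p\gtrsim\int_0^\infty\lambda^{p-1}\big(\#\{i:|a_i|>\lambda\}\big)^{p-d}\,d\lambda .$$
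Let $\bar X'$ be an independent copy of $\bar X=(\bar X_i)$. Given both vectors, draw $\eps$ from a law attaining $\|\bar X-\bar X'\|_*$. The law can be chosen measurably, among the finitely many vertices of the polytope of $k$-wise independent laws. Now interchange $\bar X_i$ and $\bar X_i'$ whenever $\eps_i=-1$. Any $k$ of the signs are uniform and independent of $(\bar X,\bar X')$, so both resulting vectors are $k$-wise independent couplings. Their sums differ by $\sum_i\eps_i(\bar X_i-\bar X_i')$. Using Jensen's inequality twice, with $p-d\ge1$, we obtain
\[2^pM\ge\EE\|\bar X-\bar X'\|_*^p\ge\EE\|\bar X\|_*^p\gtrsim\int_0^\infty\lambda^{p-1}T(\lambda)^{p-d}\,d\lambda .\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}: upper bounds]
Fix a $k$-wise independent coupling. Suppose that $Y_i$ is a function of $X_i$, that $|Y_i|\le b$, and that $\sum_i\EE Y_i^2\le b^2$. The moment of order $2d$ is the same as under independence, so \eqref{ros} gives
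\begin{equation}\label{even}
\EE\Big(\sum_i(Y_i-\EE Y_i)\Big)^{2d}\lesssim b^{2d}.
\end{equation}
If $k$ is odd, \eqref{even} also holds \emph{conditionally on any one $X_i$}. Indeed, the other variables remain $2d$-wise independent with the same marginals, and the $i$-th term is bounded by $2b$.

We begin with (iii). Put $x_{i0}=0$ and $Y_{ij}=X_i\mathbf 1\{x_{i,j-1}<|X_i|\le x_{ij}\}$. For fixed $i$ these variables have disjoint supports, and
$$X_i=\sum_{j\ge1}Y_{ij}\ \text{ a.s.},\qquad|Y_{ij}|\le x_{ij},\qquad\PP(Y_{ij}\ne0)\le2^{1-j}.$$
Call $(i,j)$ \emph{sparse} if $i$ has rank at most $2^j$ at level $j$, and \emph{dense} otherwise. Let
$$V=\sum_{\text{sparse}}|Y_{ij}|,\qquad D=\sum_{\text{dense}}(Y_{ij}-\EE Y_{ij}).$$
Since $|\sum_iX_i|\le V+\EE V+|D|$, it suffices to prove $\EE V^p\lesssim R+A$ and $\EE|D|^p\lesssim B$.

\emph{The sparse pairs.} For nonnegative numbers $y_i$, summing over one index at a time shows that
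$$\Big(\sum_iy_i-(k-1)\max_iy_i\Big)_+^k\le\sum_{i_1,\dots,i_k\text{ distinct}}y_{i_1}\cdots y_{i_k}.$$
Fix $J\ge1$, and let $y_i\le|X_i|$ be the sum of $|Y_{ij}|$ over the sparse pairs $(i,j)$ with $j>J$. By $k$-wise independence, the right hand side has expectation at most $(2\sum_{j>J}2^{-j}W_j)^k$. The levels $j\le J$ contribute at most $\sum_{j\le J}W_j$ to $V$. By Markov's inequality, $V'=(V-(k-1)\max_i|X_i|)_+$ therefore satisfies
$$\PP(V'>2t_J)\le2^{-Jk},\qquad t_J=\sum_{j\ge1}\min\{1,2^{J-j}\}W_j .$$
Integrating the quantile function of $V'$, we get $\EE(V')^p\lesssim\sum_{J\ge1}2^{-Jk}t_J^p$. The sequence $2^{-Jk/p}t_J$ is the convolution of $2^{-jk/p}W_j$ with $n\mapsto2^{-nk/p}\min\{1,2^n\}$. The latter is summable over $\Z$ because $p>k$. Young's inequality gives $\EE(V')^p\lesssim A$. As $\EE\max_i|X_i|^p\le R$, we have $\EE V^p\lesssim R+A$.

\emph{The dense pairs, $k$ even.} Let $D_l$ be the part of $D$ with $2^l<v_{ij}\le2^{l+1}$. For these pairs, $x_{ij}=2^jv_{ij}$ and $\sum2^j\le L(2^l)$. Together with \eqref{gap}, this gives
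$$\sum x_{ij}\le2^{l+1}L(2^l),\qquad\sum\EE Y_{ij}^2\le8\cdot4^lL(2^l),\qquad|Y_{ij}|\le2^{l+1}L(2^l)^{1/2}.$$
Thus $\|D_l\|_\infty\lesssim2^lL(2^l)$ and, by \eqref{even}, $\|D_l\|_{2d}\lesssim2^lL(2^l)^{1/2}$.

Group together the $l$ with $2^m\le L(2^l)<2^{m+1}$. For each nonempty group, let $l(m)$ be its largest element and $w_m=2^{l(m)+m}$. Let $w_mZ_m$ be the absolute value of the sum of the $D_l$ in the group. Summing geometric series, we find $Z_m\lesssim1$ and $\EE Z_m^{2d}\lesssim2^{-dm}$. Lemma \ref{sum} applies with $r=1$, the indices $dm$, and $(e_0,e_1)=(p-2d,2d)$. By \eqref{dyadic},
$$\EE|D|^p\lesssim\sum_m2^{l(m)p}2^{m(p-d)}\le\sum_l2^{lp}L(2^l)^{p-d}\lesssim B .$$

\emph{The dense pairs, $k$ odd.} For $m\ge j$, let $I_{j,m}$ be the set of $i$ whose rank at level $j$ lies in $(2^m,2^{m+1}]$. Put $w_{j,m}=2^mx_j(2^m)$ and, when this is nonzero,
$$Z_{j,m}=w_{j,m}^{-1}\Big|\sum_{i\in I_{j,m}}(Y_{ij}-\EE Y_{ij})\Big|\le2 .$$
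The variables $Y_{ij}/w_{j,m}$, $i\in I_{j,m}$, are bounded by $2^{-m}\le2^{-(j+m)/2}$. Their first absolute moments sum to at most $2^{1-j}$, and their second moments sum to at most $2^{1-j-m}$. The conditional form of \eqref{even} therefore gives
$$\EE\, Z_{j,m}Z_{j',m'}^{2d}\le\sum_{i\in I_{j,m}}\EE\Big[\frac{|Y_{ij}-\EE Y_{ij}|}{w_{j,m}}\,\EE\big(Z_{j',m'}^{2d}\mid X_i\big)\Big]\lesssim2^{-j}\,2^{-d(j'+m')}.$$
Lemma \ref{sum} applies with $r=2$, the indices $(j,d(j+m))$, and $(e_0,e_1,e_2)=(p-k,1,2d)$. Hence
$$\EE|D|^p\lesssim\sum_j2^{-j}\sum_{m\ge j}2^{(j+m)(p-d)}\big(2^{-j}x_j(2^m)\big)^p .$$
If $m\ge j$ and $\lambda<2^{-j}x_j(2^m)$, then $2^{j+m}\le L_j(\lambda)$. For fixed $\lambda$, the sum of $2^{(j+m)(p-d)}$ over such $m$ is thus at most $2L_j(\lambda)^{p-d}$. Integrating against $p\lambda^{p-1}d\lambda$ gives $\EE|D|^p\lesssim B$. This proves (iii).

\emph{The case $p\le k$.} For $m\ge0$, let $\tau_m=\min\{y\ge0:T(y)\le2^m\}$. Let $\nu$ be the number of $i$ with $|X_i|>\tau_0$, so that $\EE\nu\le1$. Given $X_i$, the number of other such indices has factorial moments at most $1$ up to order $k-1$. Hence $\EE(\nu^{k-1}\mid X_i)\lesssim1$, and by H\"older's inequality,
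$$\EE\Big(\sum_i|X_i|\mathbf 1\{|X_i|>\tau_0\}\Big)^p\le\sum_i\EE\big(|X_i|^p\nu^{p-1}\big)\lesssim R .$$
It remains to bound the centered sum $S'$ of the variables $X_i\mathbf 1\{|X_i|\le\tau_0\}$. Chebyshev's inequality gives $\tau_0\le\sigma$, so $\|S'\|_{2d}\lesssim\sigma$ by \eqref{even}. This proves (i).

For (ii), consider the $m$ with $\tau_m>0$, and put $w_m=2^m\tau_m$. Let $Z_m$ be the absolute value of the centered sum of the variables $w_m^{-1}X_i\mathbf 1\{\tau_{m+1}<|X_i|\le\tau_m\}$. These variables are bounded by $2^{-m}$, and their probabilities of being nonzero sum to at most $2^{m+1}$. As $k$ is odd, conditioning as above gives
$$\EE\,(1+Z_m)Z_{m'}^{2d}\lesssim2^{-dm'} .$$
Since $0<p-2d\le1$, we have $Z_m^{p-2d}\le1+Z_m$. Lemma \ref{sum} thus applies with $r=1$, the indices $dm$, and $(e_0,e_1)=(p-2d,2d)$. Using $T(\lambda)>2^m$ for $\lambda<\tau_m$, we conclude that
\[\EE|S'|^p\lesssim\sum_m2^{m(p-d)}\tau_m^p\lesssim\int_0^\infty\lambda^{p-1}T(\lambda)^{p-d}\,d\lambda .\qedhere\]
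\end{proof}

\section{Estimates for identical marginals and on the Rosenthal constant}

When all the marginals equal the law of one variable $X$, we write $M_N(X,p,k)$ for $M(\mu,p,k)$ and $Q$ for $Q_i$.

\begin{corollary}\label{iid}
If $p>k\ge2$ and $X\in L_p$ is centered, then
$$M_N(X,p,k)\asymp N\,\EE|X|^p+N^p\int_0^1\frac{Q(u)^p\,u^{k-1}}{(1+Nu)^d}\,du .$$
In particular, \eqref{largeN} holds for $N\ge N_0(X,p,k)$.
\end{corollary}

\begin{proof}
For $2^j\le N$ we have $L_j(\lambda)=2^jN\,\mathbf 1\{\lambda<2^{-j}Q(2^{-j})\}$. The nonzero $L_j(\lambda)$ grow geometrically in $j$, so $L^{p-d}\asymp\sum_jL_j^{p-d}$. For either parity of $k$, it follows that
$$B\asymp N^{p-d}\sum_{2\le2^j\le N}2^{-j(k-d)}Q(2^{-j})^p,\qquad A=\sum_{j\ge1}2^{-jk}\min\{2^j,N\}^pQ(2^{-j})^p .$$
The terms of $A$ with $2^j\le N$ are dominated by the corresponding terms for $B$. Hence
$$A+B\asymp N^p\sum_{j\ge1}2^{-jk}(1+N2^{-j})^{-d}Q(2^{-j})^p,$$
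and the formula follows from the monotonicity of $Q$. Now divide its right hand side by $N^{p-d}$ and let $N\to\infty$. As $p-d>1$, the limit is
\[\int_0^1Q(u)^pu^{k-d-1}\,du=\frac1{k-d}\,\EE\min\big(|\bar X_1|,\dots,|\bar X_{k-d}|\big)^p .\qedhere\]
\end{proof}

Let $K(N,p,k)$ be the least constant $K$ such that $\|\sum_iX_i\|_p\le K\|\sum_i\bar X_i\|_p$ for all centered marginals in $L_p$ and all their $k$-wise independent couplings. This is the analogue, for general marginals, of the constant $C(N,p,k)$ of \cite{PS1}.

\begin{corollary}\label{const}
For $p\ge2$ and $k\ge2$,
$$K(N,p,k)\asymp\max\{1,\ N^{1/2-d/p},\ N^{1-k/p}\}.$$
\end{corollary}

\begin{proof}
By Theorem \ref{main}(i), we may assume $p>2d$. For Rademacher marginals, Theorem \ref{main}(ii) and Corollary \ref{iid} give $M\gtrsim N^{p-d}$, while $R+\sigma^p\asymp N^{p/2}$. If $p>k$, take also a symmetric $X$ with values in $\{0,\pm1\}$ and $\PP(X\ne0)=1/N$. Then $R=\sigma=1$, and Corollary \ref{iid} gives $M\gtrsim N^{p-k}$. This proves the lower bound.

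For the upper bound, note that $\sum_j2^{-j}x_{ij}^s\le2\,\EE|X_i|^s$ for $s=2,p$. Hence both $\Lambda=T$ and $\Lambda=L$ satisfy $\int_0^\infty\lambda\Lambda(\lambda)\,d\lambda\le\sigma^2$. By monotonicity $\lambda^2\Lambda(\lambda)\le2\sigma^2$, and so
\begin{equation}\label{half}
\int_0^\infty\lambda^{p-1}\Lambda(\lambda)^{p/2}\,d\lambda\lesssim\sigma^p .
\end{equation}
Since $T\le N$, the integral in Theorem \ref{main}(ii) is $\lesssim N^{p/2-d}\sigma^p$. This settles the case $p\le k$.

Let $p>k$. By H\"older's inequality,
$$A\le\sum_j2^{-jk}\min\{2^j,N\}^{p-1}\sum_ix_{ij}^p\le2N^{p-k}R .$$
For even $k$, the bound $L\le2N^2$ and \eqref{half} give $B\lesssim N^{p-k}\sigma^p$. For odd $k$ and $2^j\le N$, the bound $L_j\le2^jN$ gives $2^{-j}L_j^{p/2-d}\le\max\{N^{p/2-d},N^{p-k}\}$. We conclude using $\sum_jL_j^{p/2}\le L^{p/2}$ and \eqref{half}.
\end{proof}

Estimates up to constants cannot decide when the maxima for $k=2$ and $k=3$ coincide, so we settle this directly. The coupling below adapts the mixture of \cite{PS1}, and the upper bound for $k=2$ extends the interpolation argument of \cite{PS2}.

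\begin{theorem}\label{exact}
Let $p>2$, and let $X\in L_p$ be centered and not almost surely zero.
\begin{enumerate}
\item[(a)] If $X$ is symmetric, then $M_N(X,p,2)\le N^{p-1}\EE|X|^p$, and the ratio of the two sides tends to $1$ as $N\to\infty$.
\item[(b)] If $X$ is a multiple of a Rademacher variable, then $M_N(X,p,3)=M_N(X,p,2)$ for all $N$. Otherwise,
$$\limsup_{N\to\infty}\frac{M_N(X,p,3)}{M_N(X,p,2)}<1 .$$
\end{enumerate}
\end{theorem}

\begin{proof}
With probability $1/N$, let $(I_1,\dots,I_N)$ be a constant vector whose value is uniform on $\{1,\dots,N\}$. Otherwise, let it be a uniform permutation of $\{1,\dots,N\}$. Any two coordinates take each pair of values with probability $N^{-2}$. Let $F^{-1}$ be the quantile function of $X$, and let the $\theta_i$ be uniform on $(0,1)$ and independent of each other and of $(I_i)$. Then the variables $X_i=F^{-1}((I_i-\theta_i)/N)$ form a pairwise independent coupling.

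Let $h_N(a)$ be the average of $F^{-1}$ over $((a-1)/N,a/N)$. These averages sum to zero, so Jensen's inequality gives
$$\EE\Big|\sum_iX_i\Big|^p\ge\EE\Big|\sum_ih_N(I_i)\Big|^p=N^{p-1}\EE|h_N(I_1)|^p .$$
The step functions with values $h_N(a)$ converge to $F^{-1}$ in $L_p$. Thus, with no symmetry assumption,
\begin{equation}\label{liminf}
\liminf_{N\to\infty}N^{1-p}M_N(X,p,2)\ge\EE|X|^p .
\end{equation}
If $X$ is symmetric, fix any pairwise independent coupling. The operator $h\mapsto\sum_i\operatorname{sgn}(X_i)h(|X_i|)$, defined on functions of $|X|$, has norm at most $\sqrt N$ on $L_2$ and at most $N$ on $L_\infty$. By the Riesz--Thorin theorem, its norm on $L_p$ is at most $N^{1-1/p}$. Taking $h(y)=y$ proves (a).

The first assertion of (b) follows by multiplying all coordinates by one independent sign. For the second, let $S$ be the sum of a $3$-wise independent coupling. Then $\EE(S^2\mid X_i)=X_i^2+(N-1)\EE X^2$. If $p\ge3$, we have $|S|^{p-2}\le N^{p-3}\sum_i|X_i|^{p-2}$, and so
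$$\EE|S|^p\le N^{p-1}\EE X^2\,\EE|X|^{p-2}+N^{p-2}\EE|X|^p .$$
If $2<p<3$ and $X$ is bounded, we combine this estimate for the third moment with $\EE|S|^p\le(\EE S^2)^{3-p}(\EE|S|^3)^{p-2}$. In both cases, with $s=\max\{1,p-2\}$,
\begin{equation}\label{three}
\limsup_{N\to\infty}N^{1-p}M_N(X,p,3)\le\|X\|_2^2\,\|X\|_s^{p-2}.
\end{equation}
To remove the boundedness assumption, note that $h\mapsto\sum_i(h(X_i)-\EE h(X))$ has norm at most $2N^{1-1/p}$ on $L_p$, again by the Riesz--Thorin theorem. Hence replacing $X$ by its centered truncation at height $y$ changes $N^{1/p-1}\|S\|_p$ by at most $2\|X\mathbf 1\{|X|>y\}\|_p$. This bound is uniform in $N$ and in the coupling, so letting $y\to\infty$ gives \eqref{three} in general.

The right hand side of \eqref{three} is strictly less than $\EE|X|^p$ unless $|X|$ is constant. A centered variable of constant modulus is a multiple of a Rademacher variable. Comparing with \eqref{liminf} completes the proof.
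\end{proof}

\begin{remark}
For identical marginals, a uniformly random permutation of the coordinates preserves both the sum and $k$-wise independence. Corollary \ref{iid} and Theorem \ref{exact} therefore remain true if only exchangeable couplings are allowed. So does Corollary \ref{const}, since the examples in its proof have identical marginals.
\end{remark}

\begin{remark}
By Corollary \ref{const}, random signs give the worst order of growth for odd $k$ exactly when $p\le k+1$. For even $k$ and $p>k$ they never do: the exponent $1-k/p$ is twice the exponent for signs in \cite{PS2}.
\end{remark}

\begin{remark}
We have not tracked how the constants in Theorem \ref{main} depend on $p$ and $k$. For $k\ge3$ and a general marginal, we do not know the exact asymptotic constant in \eqref{largeN}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AH} P. Austrin and J. H{\aa}stad, \emph{Randomly supported independence and resistance}, SIAM J. Comput. 40 (2011), 1--27.

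\bibitem{BGP} I. Benjamini, O. Gurel-Gurevich and R. Peled, \emph{On $k$-wise independent distributions and Boolean functions}, arXiv:1201.3261.

\bibitem{BEKK} D. Berend, P. A. Ernst, A. Kontorovich and R. Kumar, \emph{Exact expressions for the maximal probability that all $k$-wise independent bits are 1}, arXiv:2407.18688.

\bibitem{Bo} A. Bonami, \emph{\'Etude des coefficients de Fourier des fonctions de $L^p(G)$}, Ann. Inst. Fourier 20 (1970), 335--402.

\bibitem{GKZ} N. A. Gladkov, A. V. Kolesnikov and A. P. Zimin, \emph{On multistochastic Monge--Kantorovich problem, bitwise operations, and fractals}, arXiv:1803.10447.

\bibitem{La} R. Lata{\l}a, \emph{Estimation of moments of sums of independent real random variables}, Ann. Probab. 25 (1997), 1502--1513.

\bibitem{OZ} R. O'Donnell and Y. Zhao, \emph{On closeness to $k$-wise uniformity}, arXiv:1806.03569.

\bibitem{PS1} B. Pass and S. Spektor, \emph{On Khintchine type inequalities for pairwise independent Rademacher random variables}, arXiv:1412.7859.

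\bibitem{PS2} B. Pass and S. Spektor, \emph{On Khintchine type inequalities for $k$-wise independent Rademacher random variables}, arXiv:1708.08775.

\bibitem{PYY} R. Peled, A. Yadin and A. Yehudayoff, \emph{The maximal probability that $k$-wise independent bits are all 1}, arXiv:0801.0059.

\bibitem{RN} A. K. Ramachandra and K. Natarajan, \emph{Tight probability bounds with pairwise independence}, arXiv:2006.00516.

\bibitem{Ro} H. P. Rosenthal, \emph{On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables}, Israel J. Math. 8 (1970), 273--303.

\bibitem{SSS} J. P. Schmidt, A. Siegel and A. Srinivasan, \emph{Chernoff--Hoeffding bounds for applications with limited independence}, SIAM J. Discrete Math. 8 (1995), 223--250.

\bibitem{Sk} M. Skorski, \emph{Tight Chernoff-like bounds under limited independence}, APPROX/RANDOM 2022, arXiv:2209.01587.

\bibitem{Mo} \emph{On the moments of sums of pairwise independent continuous random variables}, preprint, arXiv:2612.31677.

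\end{thebibliography}

\end{document}
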